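# A Gaussian Theory of Overfitting for Non-Gaussian Energy-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catania, Decelle, Furtlehner and Seoane solved the training dynamics of the Gaussian energy-based model when the number of samples is proportional to the dimension $N$. They obtained random matrix formulas for its errors and a generalized cross-validation identity. We prove that this theory extends to non-Gaussian pairwise models at high temperature, including Boltzmann machines and models with no product structure. One correction is needed: a deterministic, time-dependent matrix is added to the couplings. The corrected Gaussian trajectory stays within a Frobenius distance of the true one that is bounded independently of $N$ and of the training time, while the sampling noise has size $\sqrt N$. We characterize the correction by a closed equation and derive the cross-validation identity for non-Gaussian models. For statistically isotropic data we also obtain exact learning curves and an asymptotically optimal stopping rule that uses no test set.

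## 1. Introduction

A model trained on a finite sample eventually fits the noise in that sample. In ridge regression this effect is understood precisely, and generalized cross-validation (GCV) recovers the test error from the training data (Golub et al., 1979). Energy-based models (EBMs) are harder to analyze. Their likelihood gradient contains the covariance of the current model, which rarely has a closed form.

Catania et al. (2025) treated the Gaussian EBM (GEBM), where it does. There the learned couplings are a spectral function of the empirical covariance, and random matrix theory (RMT) gives the train energy, the test energy and the coupling error throughout training. With a spectral $L_1$ penalty and $M=\rho N$ samples they found
$$E_{\rm test}=\frac{E_{\rm train}}{1-E_{\rm train}/\rho},\tag{1}$$
and they left open whether this applies to other EBMs. For Boltzmann machines (BMs) they used a mean-field approximation, which matches their simulations only qualitatively.

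Other work on non-Gaussian models follows two lines. The first studies learning. Bachschmid-Romano and Opper (2017) computed errors of local Ising estimators by the replica method. Fanthomme et al. (2022) studied regularization under a spherical constraint. Tulinski et al. (2026) derived, non-rigorously, the training dynamics of spherical BMs on data with finitely many dominant directions. Xu et al. (2025) analyzed restricted BMs with finitely many hidden units. The second line approximates the model covariance by a resolvent, as in the adaptive TAP theory of Opper and Winther (2001). Rigorous results on this theory include those of El Alaoui and Gaitonde (2022) and Fan et al. (2022). They concern couplings drawn from a prescribed ensemble, whereas learned couplings are an implicit function of the data.

This work shows that the exact likelihood dynamics of a non-Gaussian pairwise EBM is a shifted Gaussian dynamics (Theorem 1). The data need not come from the model. We then extend the RMT formulas (Corollary 2) and identity (1) (Theorem 2), and replace the mean-field equation for BMs by an asymptotically exact one (Theorem 3). The mechanism is that the difference between the inverse covariance and the coupling matrix is sensitive to only about $N$ of the $N^2$ directions in coupling space, while sampling noise is spread over all of them. Proofs are in the appendices.

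## 2. Pairwise Model

Let $\mu$ be a measure invariant under $x\mapsto-x$. It is either $e^{-U(x)}dx$ on $\mathbb R^N$ (continuous case) or a measure on $\{\pm1\}^N$ (binary case). For a symmetric matrix $J$, set
$$p_J(dx)=Z(J)^{-1}e^{-\frac12x^\top Jx}\mu(dx),\qquad C(J)=\mathbb E_J[xx^\top].$$
The GEBM is the case $U=0$. The BM is the case of uniform $\mu$, with the usual sign of $J$ reversed. In the binary case $\Pi$ denotes removal of the diagonal, which does not affect $p_J$. In the continuous case $\Pi$ is the identity.

We write $\langle A,B\rangle=\operatorname{Tr}AB$, use $\|\cdot\|$ for operator norms, and put $\|A\|_{L^2}^2=\mathbb E\|A\|_F^2$. Scalars stand for multiples of the identity. The letter $K$ denotes constants that depend only on the constants in the hypotheses, never on $N$ or $t$.

**Inference problem.** We observe $x^1,\dots,x^M$ with population covariance $C^*$ and empirical covariance $\hat C=M^{-1}\sum_nx^nx^{n\top}$. The ratio $\rho=M/N$ stays between two positive constants. As in Catania et al.,
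$$E_{\rm train}=\tfrac1N\operatorname{Tr}J\hat C,\qquad E_{\rm test}=\tfrac1N\operatorname{Tr}JC^*,\qquad \mathcal E_J=\tfrac1N\|J-J^*\|_F^2,$$
the last being defined when the data come from $p_{J^*}$. Up to terms independent of $J$, the log-likelihoods are $LL_{\rm train,test}=-\frac1N\log Z-\frac12E_{\rm train,test}$.

**Training dynamics.** Gradient ascent with target covariance $Y$ and ridge parameter $\lambda\ge0$ is
$$\dot J_t=C(J_t)-Y-\lambda J_t.\tag{2}$$
Targets lie in $\mathcal C=\{c_-\preceq Y\preceq c_+\}$, restricted to unit diagonal in the binary case. The departure from the GEBM is measured by the *self-energy*
$$\Sigma(J)=C(J)^{-1}-J,$$
a notion from field theory (see Lin and Lindsey, 2017). We compare (2) with the Gaussian dynamics shifted by a deterministic path $S_t$:
$$\dot W_t=(W_t+S_t)^{-1}-Y-\lambda W_t,\qquad W_0=J_0.\tag{3}$$

**High-temperature regime.** A law satisfies the Poincaré inequality PI($\kappa$) if $\operatorname{Var}f\le\kappa\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$. On the cube, $\nabla_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$.

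**Assumption A.** There are constants $a\le b$, $s_\pm$ and $\kappa$ such that, with $\mathcal H=\{a\preceq J\preceq b\}$:

- **(A1)** Whenever $a-1/\kappa\prec J\prec b+1/\kappa$, we have $Z(J)<\infty$, $p_J$ satisfies PI($\kappa$), $C(J)\succeq1/\kappa$, and $\operatorname{Var}_J(x^\top Ax)\ge\|\Pi A\|_F^2/\kappa$ for symmetric $A$.
- **(A2)** $s_-\preceq\Sigma(J)\preceq s_+$ whenever $J=\Pi J\in\mathcal H$, and
$$a+s_-\ge\frac1\kappa,\qquad\frac1{a+s_+}>c_++\lambda a,\qquad\frac1{b+s_-}<c_-+\lambda b.$$

**Proposition 1.**

(i) *Suppose $U$ is $C^2$ with $0\preceq\nabla^2U\preceq\beta$, that $\beta c_+<1$, and that $c_->0$ or $\lambda>0$. Then Assumption A holds for all small $a>0$ and large $b$.*

(ii) *For the BM, (A1) holds whenever $b-a<1$, and then $\Sigma\succeq1-b$ on $\mathcal H$. Assumption A holds with $b=-a=\frac1{10}$ if $\max(c_+-1,\,1-c_-)\le\frac1{20}+\frac\lambda{10}$.*

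In (i), $U$ may contain interactions of every order.

## 3. Modeling the training data

We call the law of one sample the teacher. A binary model is trained on binary data.

**Assumption D.**

- **(D1)** Given the teacher, the samples are independent. The teacher is of one of two kinds:
  - a fixed centered law with PI($\kappa$), on the cube or with a density on $\mathbb R^N$;
  - a pairwise model $p_{J^*}$, possibly with a different $\mu$, where $J^*$ is random in an interval satisfying (A1) and $\operatorname{Var}F(J^*)\le\frac\kappa N\mathbb E\|\nabla F\|_F^2$ for smooth $F$.
- **(D2)** With probability at least $1-1/N$, the spectrum of $\hat C$ lies in a fixed compact subset of $(c_-,c_+)$. We allow $c_-<0$.

The second kind includes teachers with a fixed spectrum and Haar-distributed eigenvectors, the synthetic model of Catania et al. For $\rho\ge1$, (D1) gives $\|\hat C-C^*\|\le K\rho^{-1/2}$ with probability $1-Ke^{-\sqrt N/K}$ (Adamczak et al., 2011), which supplies values of $c_\pm$.

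Theorem 1 uses only one property of the data. For a $C^2$ map $\Phi$ from a compact convex set of symmetric matrices to a Euclidean space, put
$$[\Phi]=\sup\big(N^{-1/2}\|D\Phi\|_{\rm HS}+\|D\Phi\|+\|D^2\Phi\|\big).$$
Derivatives are taken along the set, and matrices carry the Frobenius norm. A random matrix $Y$ in the set is *diffuse* if
$$\mathbb E|\Phi(Y)-\mathbb E\Phi(Y)|^2\le K[\Phi]^2\quad\text{for all such }\Phi.$$
By the chain rule, a map with bounded first and second derivatives sends diffuse matrices to diffuse matrices.

**Proposition 2.** *Under Assumption D there is a diffuse $Y\in\mathcal C$ with $\mathbb P(Y\ne\hat C)\le1/N$. It is a function of the data, equivariant under signed permutations of the coordinates.*

## 4. Training Dynamics with Finite Data

An *offset* is a continuous deterministic path with $s_-\preceq S_t\preceq s_+$. Given an offset, solve (3) and define
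$$\bar G_t=\mathbb E(W_t+S_t)^{-1},\qquad\eta_t(S)=\big\|S_t-\Sigma(\bar G_t^{-1}-S_t)\big\|_F.$$
The *closure equation* $\eta_t=0$ says that $S_t$ is the self-energy of the model whose covariance is $\bar G_t$. It involves the non-Gaussian model only at deterministic couplings.

**Theorem 1.** *Let Assumption A hold, let $J_0=\Pi J_0\in\mathcal H$ be deterministic, and let $Y\in\mathcal C$ be diffuse. Then the solutions of (2), and of (3) for any offset, remain in $\mathcal H$.*

(a) *For the offset $S_t=\mathbb E\Sigma(J_t)$,*
$$\sup_{t\ge0}\|J_t-W_t\|_{L^2}\le K,\qquad\mathbb E\sup_{t\le T}\|J_t-W_t\|_F^2\le KT.$$

(b) *This offset satisfies $\sup_t\eta_t(S)\le KN^{1/4}$.*

(c) *Conversely, every offset satisfies*
$$\sup_{t\ge0}\|J_t-\Pi W_t\|_{L^2}\le K\big(N^{1/4}+\sup_t\eta_t(S)\big).$$

The natural scale of these matrices is $\sqrt N$. Part (a) therefore has relative error $N^{-1/2}$. Parts (b) and (c) show that the closure equation can be solved up to a negligible error, and that any such solution determines the trajectory.

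**Spectral solution.** Call the setting *symmetric* if $J_0$ is scalar and both $\mu$ and the law of the data are invariant under signed permutations of the coordinates. This covers identical single-site potentials together with Haar-rotated teachers. Each realization of $C^*$ may still be anisotropic. Let $\bar\nu$ be the mean spectral law of $Y$, and let $m(v)=\frac1N\operatorname{Tr}C(vI)$.

**Corollary 1.** *In the symmetric setting, Theorem 1(a) holds with $S_t=s_tI$ and $W_t=w_t(Y)$, where*
$$\partial_tw_t(c)=\frac1{w_t(c)+s_t}-c-\lambda w_t(c),\qquad g_t=\int\frac{\bar\nu(dc)}{w_t(c)+s_t},\tag{4}$$
*and $m(1/g_t-s_t)=g_t+O(N^{-1/4})$.*

Indeed, $\mathbb E\Sigma(J_t)$, $\bar G_t$ and $C(vI)$ commute with all signed permutations, so they are scalar. It follows that $\eta_t=\sqrt N\,|1/g_t-1/m(1/g_t-s_t)|$.

For the GEBM, $m(v)=1/v$ and $s_t=0$, and (4) with $\lambda=0$ has the Lambert-function solution of Catania et al. For other models the modes interact through the single number $s_t$.

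**Asymptotic RMT analysis.** Let $(c_\alpha,u_\alpha)$ be the eigenpairs of $\hat C$. Extend $w_t$ by constants outside $[c_-,c_+]$.

**Corollary 2.** *Assume A, D and symmetry, with a teacher $p_{J^*}$ that has the same $\mu$ and an invariant law of $J^*$. Suppose $M/N\to\rho$ and the spectral law of $C^*$ converges in probability to $\nu$. For $k\in\{0,1,-1\}$, the measures $\frac1N\sum_\alpha(u_\alpha^\top C^{*k}u_\alpha)\delta_{c_\alpha}$ converge in probability to the same limits $\nu_k$ as for Gaussian samples. Moreover, up to $o_{\mathbb P}(1)$,*
$$E_{\rm train}=\int c\,w_t\,d\nu_0,\qquad E_{\rm test}=\int w_t\,d\nu_1,$$
$$\mathcal E_J=\int j_t^2\,d\nu_0-2\int j_t\,d\nu_{-1}+\int\frac{\nu(dx)}{x^2},$$
*where $j_t=w_t+s^*$ and $s^*=\frac1N\mathbb E\operatorname{Tr}\Sigma(J^*)$.*

The $\nu_k$ are the measures of Marchenko and Pastur (1967) and Ledoit and Péché (2011). Thus the Gaussian integrals evaluated by Catania et al. describe these models too, once their spectral function is replaced by the solution of (4).

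## 5. Protocols to detect overfitting

In a general EBM the energy is defined only up to an additive constant, so (1) cannot hold as written. The quantity that is universal is the gap between test and train energies.

**Regularization.** The spectral $L_1$ penalty replaces $\hat C$ by $\hat C+\ell$, with $\ell>0$. Its binary counterpart is the pseudocount $(\hat C+\ell)/(1+\ell)$. Write both as $\gamma(\hat C+\ell)$, and let $\hat J=\Pi\hat J$ solve $C(\hat J)=\gamma(\hat C+\ell)$.

**Early stopping.** Let $\Lambda=\operatorname{diag}(c_\alpha)$ and $v=(\sqrt{c_\alpha})_\alpha$. Let $\mathcal F_L$ be the $L$-Lipschitz functions on $[0,c_+]$ bounded by $L$. Choose $f_t\in\mathcal F_L$ minimizing $\|J_t-f_t(\hat C)\|_F$, and put
$$\hat E(t)=\tfrac1N\,v^\top f_t\big(\Lambda-vv^\top/M\big)\,v.$$
This uses only the training data and the training trajectory.

**Theorem 2.** *Let Assumption D hold.*

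(a) *Suppose Assumption A holds with $\lambda=0$ and with $\gamma(c_\pm+\ell)$ in place of $c_\pm$. Then, at $J=\hat J$,*
$$E_{\rm test}-E_{\rm train}=\frac1\gamma\,\frac{e^2}{\rho-e}+O_{\mathbb P}(N^{-1/2}),\qquad e=\tfrac1N\operatorname{Tr}\hat C(\hat C+\ell)^{-1}.\tag{5}$$

(b) *Suppose Assumption A holds and the setting is symmetric. For every large enough fixed $L$ and every $T=o(N)$,*
$$\sup_{t\le T}|\hat E(t)-E_{\rm test}(J_t)|\to0\quad\text{in probability}.$$

Part (a) needs no symmetry and no relation between teacher and model. In the continuous case the predicted gap does not depend on $U$. For the GEBM, $E_{\rm train}=e$, and (5) is (1) with an error bound.

Part (b) gives a stopping rule. Along (2), $\frac d{dt}LL_{\rm train}=\frac1{2N}\langle\dot J+\lambda J,\dot J\rangle$. Hence
$$\frac1{2N}\int_0^t\langle\dot J_u+\lambda J_u,\dot J_u\rangle\,du-\frac12\big(\hat E(t)-E_{\rm train}(J_t)\big)$$
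estimates $LL_{\rm test}(J_t)$ uniformly on $[0,T]$, up to a term independent of $t$. Stopping at its maximum attains the best test likelihood on $[0,T]$ up to $o_{\mathbb P}(1)$, with no evaluation of $Z$.

Consistent estimation of $\operatorname{Tr}f(\hat C)C^*$ for a given function $f$ is known (Ledoit and Péché, 2011; Deitmar, 2025), and the eigenvalues of $\Lambda-vv^\top/M$ were used by Mestre (2008). What is new in (b) is that such estimators apply to non-Gaussian training trajectories.

## 6. Boltzmann Machine beyond naive mean field

For the BM, $m\equiv1$, so the closure equation is $g_t=1$, the spherical constraint. In the symmetric setting we can drop (A2) and work whenever the spectral width is below one.

**Theorem 3.** *Consider the BM in the symmetric setting, with $J_0=0$ and diffuse $Y\in\mathcal C$. Let $(w_t,s_t)$ solve (4) with $g_t=1$, and put $d_t=w_t(c_-)-w_t(c_+)$. The solution exists as long as $d_t<1$. If $d_t\le1-\delta$ on $[0,T]$, then*
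$$\mathbb E\sup_{t\le T}\|J_t-w_t(Y)\|_F^2\le K_\delta T^2.$$
*The condition holds for $T\le(1-\delta)/(c_+-c_-)$. If $c_+-c_-<\frac12+\lambda$, it holds for all $T$ with a fixed $\delta>0$. When $T=o(\sqrt N)$, it can replace Assumption A in Corollary 2 and Theorem 2(b) for $t\le T$.*

The mean-field equation of Catania et al. is (4) with $s_t\equiv1$. Since $\int c\,d\bar\nu=1=g_t$, we have $\int w_t\,d\bar\nu=0$. Jensen's inequality then gives $s_t>1$ for $t>0$, unless $\bar\nu$ is a point mass. By comparison of scalar equations, the mean-field eigenvalues lie below the exact ones in their sign convention. They observed a discrepancy of this sign numerically, for a lattice teacher.

## 7. Discussion

The Gaussian description of overfitting holds for a broad class of pairwise EBMs once a deterministic self-energy is included. Three limitations remain.

- The model is even, only pairwise couplings are trained, and gradients are exact.
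- The high-temperature conditions are sufficient and are not claimed to be sharp. For BMs with non-symmetric data the constants in Proposition 1(ii) are small, and they do not cover the unregularized lattice experiment of Catania et al.
- Theorems 1 and 2(a) need no symmetry, but the explicit learning curves and the stopping rule do.

We also do not know whether $N^{1/4}$ in Theorem 1(b) can be replaced by a constant.

## Appendix A. Regularity of the self-energy

Iterating a Poincaré inequality on polynomials is a known device (Adamczak and Wolff, 2015). The cubic below is an Appell polynomial. For the links between these polynomials, cumulants and Poincaré constants, see Balasubramanian and Kasiviswanathan (2026) and Li and Zadik (2026).

**Lemma A.** *On the interval in (A1),*
$$\|DC\|+\|D^2C\|+\|D\Sigma\|+\|D^2\Sigma\|\le K,\qquad\|D\Sigma\|_{\rm HS}^2\le KN.$$
*Consequently, every diffuse $V$ with values in a compact subinterval satisfies*
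$$\|\Sigma(V)-\mathbb E\Sigma(V)\|_{L^2}\le K.\tag{6}$$

*Proof.* All moments of $p_J$ are finite, because $Z$ is finite near $J$. PI gives $C\preceq\kappa$. Let $q_A=x^\top Ax-\operatorname{Tr}AC$. Then $\nabla q_A=2(\Pi A)x$, so
$$\mathbb Eq_A^2\le4\kappa^2\|A\|_F^2.\tag{7}$$
The same argument proves (7) for any centered law with PI($\kappa$).

For a centered polynomial $f$, both the continuous and the discrete gradient satisfy $|\nabla_i(f^2)|\le2(|f|+|\nabla_if|)|\nabla_if|$. Applying PI to $f^2$ gives
$$\mathbb Ef^4\le(\mathbb Ef^2)^2+8\kappa\,\mathbb E\big[(f^2+|\nabla f|^2)|\nabla f|^2\big].$$
By Cauchy–Schwarz and PI for $f$, it follows that $\|f\|_4\le K\||\nabla f|\|_4$. Apply this first to linear functions and then to $q_A$. This gives
$$\|q_A\|_4^2\le K\sum_i\|((\Pi A)x)_i\|_4^2\le K\|A\|_F^2.$$

Now
$$\langle DC[A],B\rangle=-\tfrac12\mathbb E\,q_Aq_B,\qquad\langle D^2C[A,A'],B\rangle=\tfrac14\mathbb E\,q_Aq_{A'}q_B,$$
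so both derivatives of $C$ are bounded. Since $\|C^{-1}\|\le\kappa$, so are those of $\Sigma$.

Let $\Gamma$ be the fourth cumulant tensor of $p_J$, and let $\Gamma(A)_{ij}=\sum_{kl}\Gamma_{ijkl}A_{kl}$. Then $DC[A]=-CAC-\frac12\Gamma(A)$, and hence
$$D\Sigma[A]=\tfrac12C^{-1}\Gamma(A)C^{-1}.$$
It suffices to show that $\sum_{jkl}\Gamma_{ijkl}^2\le K$ for each $i$.

For a symmetric 3-tensor $\Theta$ with slices $\Theta_j$, define the odd polynomial
$$f(x)=\sum_{jkl}\Theta_{jkl}(x_jx_kx_l-3C_{jk}x_l).$$
In the continuous case $\nabla_jf=3q_{\Theta_j}$. On the cube,
$$\nabla_jf=3q_{\Theta_j}-6x_j\sum_k\Theta_{jjk}x_k+4\Theta_{jjj}.$$
In both cases PI and (7) give $\mathbb Ef^2\le K\|\Theta\|_{\rm HS}^2$. Take $\Theta_{jkl}=\Gamma_{ijkl}$. Then $\|\Theta\|_{\rm HS}^2=\mathbb E[x_if]\le K\|\Theta\|_{\rm HS}$, as required.

Thus $[\Sigma]\le K$, which gives (6). ∎

## Appendix B. Fluctuations of the empirical covariance

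We prove Proposition 2.

**The data matrix satisfies PI.** Let $X$ be the $M\times N$ data matrix. For a fixed teacher, PI($\kappa$) follows by tensorization. For a random teacher, let $F$ be a bounded function of $X$ and $\bar F(J^*)=\mathbb E[F\mid J^*]$. Then
$$\langle\nabla\bar F,A\rangle=-\tfrac12\operatorname{Cov}\Big(F,\sum_nx^{n\top}Ax^n\,\Big|\,J^*\Big).$$
By (7), $\|\nabla\bar F\|_F^2\le\kappa^2M\operatorname{Var}(F\mid J^*)$. The law of total variance now gives
$$\operatorname{Var}F\le(1+\kappa^3\rho)\,\mathbb E\operatorname{Var}(F\mid J^*)\le K\,\mathbb E|\nabla F|^2.$$

**Definition of $Y$.** Let $\check X$ be the Euclidean projection of $X$ onto $\{\|X\|\le\sqrt{Mc_+}\}$. Let $Y$ be the projection of $\check X^\top\check X/M$ onto $\mathcal C$. The map $X\mapsto Y$ is equivariant and $2\sqrt{c_+/M}$-Lipschitz, and $Y=\hat C$ whenever $\hat C\in\mathcal C$.

**Continuous data.** Apply PI to each coordinate of $\Phi(Y)$ and sum. The total variance is at most $KM^{-1}\sup\|D\Phi\|_{\rm HS}^2\le K[\Phi]^2$.

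**Binary data.** We must bound the expected sum of squared increments of $\Phi(Y)$ over the $MN$ single-spin flips. We may assume $N$ is large, since otherwise $\mathcal C$ has bounded diameter. The Lipschitz bound shows that the sum is always at most $KN[\Phi]^2$. The exceptional event of (D2) therefore contributes at most $K[\Phi]^2$.

Outside that event, flipping $x_i^n$ changes $\hat C$ by a matrix $\delta_{ni}$ with $\|\delta_{ni}\|_F^2\le8N/M^2$, so the new covariance is still in $\mathcal C$. If $A^\circ$ is the off-diagonal part of a symmetric $A$, then $\langle A,\delta_{ni}\rangle=-\frac4Mx_i^n(A^\circ x^n)_i$. Hence
$$\sum_{n,i}\langle A,\delta_{ni}\rangle^2=\frac{16}M\operatorname{Tr}(A^\circ\hat CA^\circ)\le\frac{16c_+}M\|A\|_F^2.$$
By Taylor's formula, the sum of squared increments is at most
$$\frac KM\sup\|D\Phi\|_{\rm HS}^2+K\,MN\,\frac{N^2}{M^4}\sup\|D^2\Phi\|^2\le K[\Phi]^2.\qquad∎$$

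## Appendix C. Identification of the mean self-energy

Equation (6) shows that the self-energy concentrates. The next lemma locates its mean.

**Lemma C.** *Assume (A1). Let $V\in\mathcal H$ be diffuse, and let $S$ be deterministic with $\|S\|\le K$ and $a+S\succeq1/\kappa$. Put $G=(V+S)^{-1}$ and $V^\circ=(\mathbb EG)^{-1}-S$. Then $V^\circ\in\mathcal H$, and the numbers*
$$N^{1/4}+\|\mathbb E\Sigma(V)-S\|_F\qquad\text{and}\qquad N^{1/4}+\|\Sigma(V^\circ)-S\|_F$$
*are within a factor $K$ of each other.*

*Proof.* **Interpolation.** For $u\in[0,1]$, let
$$\tilde G=G-\mathbb EG,\qquad G_u=\mathbb EG+u\tilde G,\qquad V_u=G_u^{-1}-S.$$
The bounds $(b+S)^{-1}\preceq G\preceq(a+S)^{-1}$ pass to $G_u$. So $V_u\in\mathcal H$, and it joins $V^\circ$ to $V$. Set $r(u)=\|\mathbb E\Sigma(V_u)-S\|_F$.

Let $B$ be deterministic and symmetric, with $\|B\|\le1/(2\kappa)$. Then $V_u+B$ is diffuse, being the image of $V$ under a map with bounded derivatives. By Lemma A, the matrix $R=\Sigma(V_u+B)-S$ satisfies
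$$\|R-\mathbb ER\|_{L^2}\le K,\qquad\|R\|_{L^2}\le K(1+r(u)+\|B\|_F).\tag{8}$$

Define $\Psi(J)=2\log Z(J)+\log\det(J+S)$ and $\phi(u,B)=\mathbb E\Psi(V_u+B)$. We have
$$\nabla\Psi(J)=(J+S)^{-1}-C(J)=(J+S)^{-1}(\Sigma(J)-S)\,C(J).$$
This matrix has bounded operator norm, and $\|D^2\Psi\|\le K$.

**The gradient in $B$ measures $r$.** Let $H(u)=\nabla_B\phi(u,0)$, and write $\bar R=\mathbb ER$ at $B=0$. By (8), $H(u)$ is within Frobenius distance $K$ of $\mathbb E[G_u\bar R\,C(V_u)]$. Since $G_u$ and $C(V_u)$ are bounded below, $\operatorname{Tr}(\bar RG_u\bar R\,C(V_u))\ge r(u)^2/K$. Therefore
$$r(u)\le K(1+\|H(u)\|_F),\qquad\|H(u)\|_F\le K(1+r(u)).\tag{9}$$

**The derivative in $u$ is small.** Write $P=(V_u+B+S)^{-1}$ and $C=C(V_u+B)$. Then $G_u^{-1}=P^{-1}-B=C^{-1}-R-B$. Since $\partial_uV_u=-G_u^{-1}\tilde GG_u^{-1}$,
$$\partial_u\phi=-\mathbb E\operatorname{Tr}\big[(I-BP)\,R\,(I-C(R+B))\,\tilde G\big].$$
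Expand the product. The leading term has absolute value
$$|\mathbb E\langle R,\tilde G\rangle|=|\mathbb E\langle R-\mathbb ER,\tilde G\rangle|\le K\sqrt N.$$
Every other term contains two factors from $\{R,B\}$, and its remaining factors have bounded operator norm. By (8),
$$|\partial_u\phi(u,B)|\le K\big(\sqrt N+r(u)^2+\|B\|_F^2\big).\tag{10}$$

**Propagation.** Take $u,u'$ in an interval $\mathcal I$ of length $\Delta$, and let $r_*=N^{1/4}+\max_{\mathcal I}r$. Put $F(B)=\phi(u',B)-\phi(u,B)$ and $H'=\nabla F(0)=H(u')-H(u)$.

Both $\|H'\|$ and $\|D^2F\|$ are at most $K$. So for a small constant $\epsilon>0$ the choice $B=\epsilon H'$ is allowed, and Taylor's formula together with (10) gives
$$\tfrac\epsilon2\|H'\|_F^2\le F(\epsilon H')-F(0)\le K\Delta\big(r_*^2+\|H'\|_F^2\big).$$
For small $\Delta$ this implies $\|H'\|_F\le K\sqrt\Delta\,r_*$. By (9),
$$r(u')\le K(1+r(u))+K\sqrt\Delta\,r_*.$$
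Maximize over $u'$, and fix a constant $\Delta$ with $K\sqrt\Delta\le\frac12$. We obtain $r_*\le K(N^{1/4}+r(u))$ for every $u\in\mathcal I$. Chaining a bounded number of such intervals compares $u=0$ with $u=1$ in both directions. ∎

## Appendix D. Comparison of the two dynamics

We prove Theorem 1.

**Confinement.** Both flows have the form $\dot V=(V+S)^{-1}-Y-\lambda V$, with $s_-\preceq S\preceq s_+$ as long as $V\in\mathcal H$. For (2) this uses $J_t=\Pi J_t$, which in the binary case is preserved because $C(J)-Y$ has zero diagonal. On $\mathcal H$,
$$(V+s_+)^{-1}\preceq(V+S)^{-1}\preceq(V+s_-)^{-1}.$$
Let $u$ be a unit eigenvector of $V$. By (A2), $u^\top\dot Vu>0$ if its eigenvalue is $a$, and $u^\top\dot Vu<0$ if its eigenvalue is $b$. So neither flow leaves $\mathcal H$.

**Dependence on the target.** On $\mathcal H$, (A1) gives
$$\langle A,DC[A]\rangle=-\tfrac12\operatorname{Var}(x^\top Ax)\le-\|\Pi A\|_F^2/(2\kappa).\tag{11}$$
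Differentiate (2) in $Y$ along $\mathcal C$. The first variation $P$ in a direction $A=\Pi A$, and the second variation $P_2$, start at zero and solve
$$\dot P=(DC-\lambda)P-A,\qquad\dot P_2=(DC-\lambda)P_2+D^2C[P,P].$$
Both stay in the range of $\Pi$. By (11) and Lemma A, $\|P\|_F\le K\|A\|_F$ and $\|P_2\|_F\le K\|A\|_F^2$ for all $t$.

The same argument applies to (3). There $DC[A]$ is replaced by $-GAG$, where $G=(W+S)^{-1}$ satisfies $1/K\preceq G\preceq K$. Hence $J_t$ and $W_t$ are diffuse, uniformly in $t$.

**Part (a).** The path $S_t=\mathbb E\Sigma(J_t)$ is an offset. By (6) and the resolvent identity, $\xi_t=C(J_t)-(J_t+S_t)^{-1}$ has $\|\xi_t\|_{L^2}\le K$. With $\Delta=J-W$,
$$\tfrac12\tfrac d{dt}\|\Delta\|_F^2=\langle\Delta,\xi\rangle-\operatorname{Tr}\big[\Delta(J+S)^{-1}\Delta(W+S)^{-1}\big]-\lambda\|\Delta\|_F^2\le K\|\xi\|_F^2-\|\Delta\|_F^2/K.$$
Integrating gives both bounds.

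**Part (b).** By (a) and $\|D\Sigma\|\le K$, we have $\|\mathbb E\Sigma(W_t)-S_t\|_F\le K$. Apply Lemma C with $V=W_t$.

**Part (c).** Lemma C and (6) give $\|\Sigma(W_t)-S_t\|_{L^2}\le K(N^{1/4}+\eta_t)$. The same bound then holds for $\xi'_t=C(W_t)-(W_t+S_t)^{-1}$. Put $\Delta=\Pi(J-W)$. The matrix $C(J)-C(W)$ is in the range of $\Pi$, so
$$\dot\Delta=C(J)-C(W)-\lambda\Delta+\Pi\xi'.$$
Integrating (11) along the segment from $W$ to $J$ gives $\langle\Delta,C(J)-C(W)\rangle\le-\|\Delta\|_F^2/(2\kappa)$. Conclude as in (a). ∎

## Appendix E. Random matrix formulas and cross-validation

We work on the event of (D2) whenever a spectral bound is needed.

**Leave-one-out identity.** This step is standard. Fix $\ell>0$. Let $Q=(\hat C+\ell)^{-1}$, let $Q_n$ be the same matrix with sample $n$ removed from the sum, and put $\theta=\frac1N\operatorname{Tr}C^*Q$. For a bounded matrix $A$ depending only on the teacher, the Sherman–Morrison formula gives
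$$\frac1N\operatorname{Tr}A\hat CQ=\frac1M\sum_n\frac{N^{-1}x^{n\top}Q_nAx^n}{1+M^{-1}x^{n\top}Q_nx^n}=\frac{N^{-1}\operatorname{Tr}QAC^*}{1+\theta/\rho}+O_{\mathbb P}(N^{-1/2}).\tag{12}$$
The second equality uses (7), conditionally on the teacher and the other samples. It also uses that $Q-Q_n$ has rank one and norm at most $1/\ell$.

Take $A=I$. Since $\hat C$ has rank at most $M$, we have $e/\rho\le c_+/(c_++\ell)<1$. We may therefore invert (12):
$$\theta=\frac e{1-e/\rho}+O_{\mathbb P}(N^{-1/2}).\tag{13}$$

**A compactness fact.** The functions $(c+\ell)^{-1}$, $\ell>0$, span a dense subspace of the continuous functions on $[0,c_+]$, and $\mathcal F_L$ is compact. Consider two sequences of random positive measures on $[0,c_+]$ with bounded mass. If their integrals of $(c+\ell)^{-1}$ differ by $o_{\mathbb P}(1)$ for each $\ell$, then their integrals differ by $o_{\mathbb P}(1)$ uniformly over $\mathcal F_L$.

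Also, (4) gives
$$\partial_t\partial_cw=-\big((w+s)^{-2}+\lambda\big)\partial_cw-1.\tag{14}$$
Thus $w_t$ is nonincreasing and belongs to $\mathcal F_L$ for a constant $L$.

**Proof of Corollary 2.** We use the following theorem of Bai and Zhou (2008). Suppose the samples are independent, $\|C^*\|$ is bounded, its spectral law converges to $\nu$, and $\operatorname{Var}(x^\top Ax)=o(N^2)$ for bounded $A$. Then the spectral law of $\hat C$ converges to the Marchenko–Pastur law $\nu_0$ determined by $(\nu,\rho)$.

By (7) this applies conditionally on the teacher, along subsequences where the teacher's spectral law converges almost surely. Equation (13) then determines the limit for $k=1$. Equation (12) with $A=C^{*-1}$, together with $\hat CQ=I-\ell Q$, determines it for $k=-1$. These limits depend only on $(\nu,\rho)$, so they equal the Gaussian ones.

By (D1), $J^*$ is diffuse. Hence (6) and symmetry give $\|J^*-C^{*-1}+s^*\|_{L^2}\le K$. Substitute this and $\|J_t-w_t(Y)\|_{L^2}\le K$ into the three observables, at a cost $O_{\mathbb P}(N^{-1/2})$. The compactness fact completes the proof. ∎

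**Proof of Theorem 2(a).** The target $\gamma(Y+\ell)$ is diffuse. By (11), the flow with this target converges to the unique stationary point, which is $\hat J$ when $Y=\hat C$. Bound (6) passes to the limit. So there is a deterministic $S$ with $\|S\|\le K$ and
$$\|\hat J-\gamma^{-1}Q+S\|_F=O_{\mathbb P}(1).$$
Pairing with $(C^*-\hat C)/N$ gives
$$E_{\rm test}-E_{\rm train}=\gamma^{-1}(\theta-e)-\tfrac1N\langle S,C^*-\hat C\rangle+O_{\mathbb P}(N^{-1/2}).$$
The middle term is $O_{\mathbb P}(1/N)$ by (7). Now (13) gives (5). ∎

**Proof of Theorem 2(b).** Let $\mathbf 1$ be the indicator vector of the nonzero $c_\alpha$. Since $|\mathbf 1|^2\le M$, the matrix
$$\Lambda^-=\Lambda-vv^\top/M=\Lambda^{1/2}(I-\mathbf 1\mathbf 1^\top/M)\Lambda^{1/2}$$
has spectrum in $[0,c_+]$. The Sherman–Morrison formula gives
$$\tfrac1Nv^\top(\Lambda^-+\ell)^{-1}v=\frac e{1-e/\rho}.$$
By (13) and the compactness fact,
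$$\sup_{f\in\mathcal F_L}\tfrac1N\big|v^\top f(\Lambda^-)v-\operatorname{Tr}f(\hat C)C^*\big|=o_{\mathbb P}(1).$$
Finally, $\|J_t-f_t(\hat C)\|_F\le\|J_t-w_t(\hat C)\|_F$. By Theorem 1(a), this is $o_{\mathbb P}(\sqrt N)$ uniformly on $[0,T]$. ∎

## Appendix F. Verification of the high-temperature conditions

We prove Proposition 1, using two published inequalities.

- **Brascamp and Lieb (1976).** A density proportional to $e^{-H}$ with $\nabla^2H\succ0$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2H)^{-1}\nabla f]$.
- **Eldan et al. (2022).** If $0\preceq B\prec I$, the law proportional to $e^{x^\top Bx/2}$ on the cube satisfies $(1-\|B\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})$. In particular it satisfies PI($1/(1-\|B\|)$).

**Smooth energies.** Let $H=U+\frac12x^\top Jx$, with $a/2\preceq J\preceq2b$. Brascamp–Lieb gives PI($2/a$) and $C\preceq J^{-1}$. Integration by parts gives $\mathbb E[\nabla H\,x^\top]=I$ and $\mathbb E[\nabla H\nabla H^\top]=\mathbb E\nabla^2H$. By Cauchy–Schwarz, $C^{-1}\preceq\mathbb E\nabla^2H\preceq J+\beta$. Thus $0\preceq\Sigma\preceq\beta$.

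For the variance bound, let $\zeta=\nabla H\cdot Ax-\operatorname{Tr}A$, so that $\mathbb E[f\zeta]=\mathbb E[\nabla f\cdot Ax]$. Then
$$\mathbb E\zeta^2=\mathbb E[(Ax)^\top\nabla^2H\,Ax]+\operatorname{Tr}A^2\le K\|A\|_F^2,\qquad\mathbb E[q_A\zeta]=2\operatorname{Tr}ACA\ge\|A\|_F^2/K.$$
Cauchy–Schwarz completes (A1). With $s_-=0$ and $s_+=\beta$, (A2) holds for small $a$ and large $b$.

**Boltzmann machine, (A1).** Enlarge $[a,b]$ slightly to $(a',b')$ with $b'-a'<1$, and put $B=b'-J$. The inequality of Eldan et al. gives PI.

We next use the Hubbard–Stratonovich field, as in Bauerschmidt and Bodineau (2019). Let $y=Bx+B^{1/2}z$, with $z$ an independent standard Gaussian vector. Given $y$, the spins are independent, with variances $\omega_i=\operatorname{sech}^2y_i\ge e^{-2|y_i|}$. Since $\mathbb Ey_i^2\le K$, Jensen's inequality gives $\mathbb E\omega_i\ge1/K$ and $\mathbb E\omega_i\omega_j\ge1/K$. Conditioning on $y$ yields
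$$C\succeq\operatorname{diag}(\mathbb E\omega_i),\qquad\operatorname{Var}(x^\top Ax)\ge4\sum_{i<j}A_{ij}^2\,\mathbb E\omega_i\omega_j.$$
This proves (A1), with $\kappa$ depending only on $1-(b-a)$.

The density of $y$ is proportional to $\exp(-\frac12y^\top B^{-1}y+\sum_i\log\cosh y_i)$. Brascamp–Lieb therefore gives
$$BCB+B\preceq(B^{-1}-I)^{-1}=B+B(I-B)^{-1}B.$$
So $C^{-1}\succeq I-B$. Letting $b'\downarrow b$ gives $\Sigma\succeq1-b$ on $\mathcal H$.

**Boltzmann machine, (A2).** Let $J$ have zero diagonal and $\|J\|\le r=\frac1{10}$. Then PI($\frac54$) holds and $\|C\|\le\frac54$. Put $h=Jx$ and $\psi(h)=h-\tanh h$, applied entrywise. From $\mathbb E[x_i\mid x_{-i}]=-\tanh h_i$ we obtain
$$(I+J)C=I+\Xi,\qquad\Xi=-\operatorname{diag}(\mathbb E\tanh^2h_i)+\mathbb E[\psi(h)x^\top].$$
The first term of $\Xi$ has norm at most $\max_i\mathbb Eh_i^2\le\frac54r^2$.

For the second term, take a unit vector $u$ and the odd function $f=u\cdot\psi(h)$. Since $\psi'=\tanh^2$ and $|\psi''|\le1$,
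$$\Big|\nabla_kf-\sum_iJ_{ki}u_i\tanh^2h_i\Big|\le\sum_iJ_{ki}^2|u_i|.$$
The symmetric matrix $(J_{ki}^2)$ has row sums, and hence norm, at most $r^2$. Also $\mathbb E\tanh^4h_i\le\frac54r^2$. Therefore $(\mathbb E|\nabla f|^2)^{1/2}\le r^2(1+\sqrt{5/4})$. By PI and Cauchy–Schwarz,
$$\|\Xi\|\le\tfrac54r^2\big(2+\sqrt{5/4}\big)<0.039.$$
It follows that $\Sigma-I=-(I+\Xi)^{-1}\Xi(I+J)$ has norm less than $0.045$. Take $s_\pm=1\pm0.045$. Since $1/0.945>1.05$ and $1/1.055<0.95$, (A2) follows. ∎

## Appendix G. Spectral dynamics of the Boltzmann Machine

We prove Theorem 3.

**The scalar system.** Let $w$ be a continuous function on $[c_-,c_+]$ with oscillation $d<1$. The equation $\int(w+s)^{-1}d\bar\nu=1$ has a unique root with $w+s>0$. This root lies in $[1-\max w,\,1-\min w]$ and depends smoothly on $w$. In particular,
$$1-d\le\min(w+s)\le1\le\max(w+s)\le1+d.$$
So (4) with $g_t=1$ is well posed while the oscillation is below $1$. By (14), the oscillation equals $d_t$. Subtracting the equations at $c_\pm$ gives
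$$\dot d_t\le(c_+-c_-)-\frac{d_t}{1+d_t}-\lambda d_t.$$
This proves both sufficient conditions.

**The residual.** Let $W_t=w_t(Y)$. It solves (3) with $\delta\preceq W_t+s_t\preceq2$, so it is diffuse by the argument of Appendix D. Its spectrum lies in $[w_t(c_+),w_t(c_-)]$. This interval contains $0$ and has length at most $1-\delta$, so Proposition 1(ii) gives (A1) on it, with constants depending only on $\delta$.

By (6) and symmetry, there is a number $s_t'$ with $\|\Sigma(W_t)-s_t'\|_{L^2}\le K$. Proposition 1(ii) also gives $s_t'\ge1-w_t(c_-)$, so $\delta\preceq W_t+s_t'\preceq K$. Hence
$$\|C(W_t)-(W_t+s_t')^{-1}\|_{L^2}\le K.$$
Take the expected normalized trace. Since $C(W_t)$ has unit diagonal,
$$\int(w_t+s_t')^{-1}d\bar\nu=1+O(N^{-1/2}).$$
Comparing with $g_t=1$ gives $|s_t-s_t'|\le KN^{-1/2}$. Therefore $\xi_t=C(W_t)-(W_t+s_t)^{-1}$ satisfies $\|\xi_t\|_{L^2}\le K$.

**Comparison.** The function $\log Z$ is convex on all symmetric matrices, so $\langle J-W,C(J)-C(W)\rangle\le0$ for every $J$. No control of the spectrum of $J_t$ is needed. We obtain $\frac d{dt}\|J_t-W_t\|_F\le\|\xi_t\|_F$, and so
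$$\mathbb E\sup_{t\le T}\|J_t-W_t\|_F^2\le T\int_0^T\|\xi_t\|_{L^2}^2\,dt\le KT^2.$$

The proofs of Corollary 2 and Theorem 2(b) use Assumption A for the trained model only through two facts: $w_t\in\mathcal F_L$, and $\|J_t-w_t(Y)\|_F=o_{\mathbb P}(\sqrt N)$. Both now hold uniformly for $t\le T=o(\sqrt N)$. ∎
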